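# An Elementary Proof of the Spectral Radius Reformulation of Cognitive Radio Utility Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zheng and Tan showed that utility maximization under power budgets and interference temperature limits is equivalent to a problem in the signal-to-interference-plus-noise ratio (SINR) alone, with spectral radius constraints. We derive this theorem from one vector identity and the row-sum bounds on the spectral radius, without the Perron-Frobenius theorem, the Subinvariance Theorem or determinants. The hypotheses are those implicit in the original: positive SINRs, at least one effective constraint and, for tightness at the optimum, an increasing utility. Silent users are also covered when the constraints bound the powers. For positive SINRs, we then give short proofs of the geometric convergence of max-min SINR power control and of the network duality, with a corrected dual noise. We show that the utility maximization algorithm of Zheng and Tan, as printed, can miss the optimum. A modified algorithm converges for increasing utilities that are concave in the logarithmic SINR and attain their maximum.**

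***Index Terms*—Cognitive radio networks, utility maximization, power control, spectral radius, network duality.**

## I. Introduction

USERS of a cognitive radio network draw their utility from the SINRs that they attain, whereas the network limits their transmit powers and the interference at the primary receivers. To optimize the SINRs directly, one must know which SINR vectors these limits allow. Zheng and Tan [1, Theorem 1] answer that each limit becomes the requirement that one nonnegative matrix have spectral radius at most one. Their closed-form solution, their duality and both of their algorithms are built on this reformulation, and we regard it as the main theorem of [1].

The theorem needs two implications. An achievable SINR must satisfy the spectral constraints (necessity), and an SINR that satisfies them must be achievable (sufficiency). The authors in [1] obtain necessity from the Subinvariance Theorem for irreducible matrices, and give no separate argument for sufficiency.

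Arguments for both implications are available in related settings. The authors in [2] locate the smallest positive root of a polynomial by the Perron-Frobenius theorem. The authors in [3, Theorem 2.3] treat individual budgets by combining strict monotonicity of the Perron root, a Neumann series, a determinant identity and a limit in an auxiliary parameter. The authors in [4] connect the region with max-min SINR balancing over a polytope, and those in [5] treat nonlinear interference by nonlinear eigenvalue theory. The underlying comparison of a spectral radius with one is also known in demography, where the authors in [6] prove it by Perron-Frobenius theory.

We observe that the easy calculation behind necessity also proves sufficiency. It has only to be applied to the iterates of power control started from silence, in place of their limit. An iterate that broke a constraint would certify that the corresponding spectral radius exceeds one. The iteration is due to Foschini and Miljanic [7], its monotonicity from zero is a standard device of Yates [8], and the necessity calculation is that of [1]. Our contribution is to combine them so that no theorem on the existence of eigenvectors is needed.

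The paper contains the following results.

- We prove all of [1, Theorem 1], including the correspondence between tight constraints and Perron eigenvectors. Power and interference temperature constraints are handled by the same argument.
- For positive SINRs, we deduce the max-min solution and the geometric convergence in [1, Lemma 1 and Theorem 2], with an explicit rate. Lagrange multipliers and nonlinear Perron-Frobenius theory are not used.
- In the same setting, we prove the duality of [1, Lemma 2] after correcting the dual noise. We give a counterexample to [1, Theorem 3] as printed. We prove convergence of a modified algorithm when the utility is increasing, is concave in the logarithmic SINR and attains its maximum.

Section II describes the model, and Section III states the main theorem. Section IV treats duality and algorithms, Section V gives examples, and Section VI concludes. The proofs are collected in the Appendix, where part A is the entire proof of the main theorem. Theorems 1–3 and Lemmas 1–2 are numbered like their counterparts in [1].

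Vector inequalities are entrywise, and $\mathbf x>\mathbf y$ means strict inequality in every entry. The product $\mathbf x\circ\mathbf y$, the quotient $\mathbf x/\mathbf y$, $e^{\mathbf x}$ and $\log\mathbf x$ are also entrywise. We write $\mathbf e_l$ for a coordinate vector, $\mathbf 1$ for the all-ones vector and $\rho$ for the spectral radius. A Perron eigenvector is a positive eigenvector whose eigenvalue is the spectral radius.

## II. System Model

There are $L\ge2$ links, with gain $G_{lk}\ge0$ from transmitter $k$ to receiver $l$, direct gains $G_{ll}>0$ and noise powers $\mathbf n>\mathbf 0$. Let $\mathbf F$ be the gain matrix with its diagonal set to zero. As in [1], $\mathbf F$ is irreducible, meaning that the directed graph of its positive entries is strongly connected. Put $v_l=1/G_{ll}$ and

$$\mathbf H=\operatorname{diag}(\mathbf v)\mathbf F,\qquad \mathbf b=\operatorname{diag}(\mathbf v)\mathbf n>\mathbf 0.$$

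A power vector $\mathbf p$ produces the interference temperature $\mathbf q$ and the SINR $\boldsymbol\gamma$ given by

$$\mathbf q=\mathbf H\mathbf p+\mathbf b,\qquad \boldsymbol\gamma=\mathbf p/\mathbf q. \tag{1}$$

Write $\boldsymbol\Gamma=\operatorname{diag}(\boldsymbol\gamma)$. When the inverses exist, solving (1) for a given $\boldsymbol\gamma$ yields

$$\mathbf p(\boldsymbol\gamma)=(\mathbf I-\boldsymbol\Gamma\mathbf H)^{-1}\boldsymbol\Gamma\mathbf b,\qquad \mathbf q(\boldsymbol\gamma)=(\mathbf I-\mathbf H\boldsymbol\Gamma)^{-1}\mathbf b. \tag{2}$$

## III. Utility Maximization

Fix weights $\mathbf w_l\ge\mathbf 0$, budgets $\bar p_l\in(0,\infty)$ and temperature limits $\bar q_l\in(b_l,\infty]$, with the convention $1/\infty=0$. The problem posed in [1] is

$$\begin{array}{ll}\text{maximize}&U(\boldsymbol\gamma)\\ \text{subject to}&\mathbf w_l^\top\mathbf p\le\bar p_l,\quad q_l\le\bar q_l,\quad l=1,\dots,L,\\ &\mathbf q=\mathbf H\mathbf p+\mathbf b,\quad\boldsymbol\gamma=\mathbf p/\mathbf q,\\ \text{variables:}&\boldsymbol\gamma,\mathbf p,\mathbf q.\end{array}\tag{3}$$

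We call $\boldsymbol\gamma$ *achievable* if it is part of a feasible triple. The $l$th budget is constraint $l$, and the $l$th temperature limit is constraint $L+l$. With them we associate

$$\begin{aligned}\rho_l(\boldsymbol\gamma)&=\rho\big(\boldsymbol\Gamma(\mathbf H+\mathbf b\mathbf w_l^\top/\bar p_l)\big),\\ \rho_{L+l}(\boldsymbol\gamma)&=\rho\big(\mathbf H\boldsymbol\Gamma+\mathbf b\mathbf e_l^\top/\bar q_l\big).\end{aligned}\tag{4}$$

In this notation, the reformulation [1, (11)] reads

$$\begin{array}{ll}\text{maximize}&U(\boldsymbol\gamma)\\ \text{subject to}&\rho_r(\boldsymbol\gamma)\le1,\quad r=1,\dots,2L,\\ \text{variables:}&\boldsymbol\gamma.\end{array}\tag{5}$$

*Assumption 1:* Problems (3) and (5) are posed in one of two settings.

(a) The SINR ranges over $\boldsymbol\gamma>\mathbf 0$, and some $\mathbf w_l\ne\mathbf 0$ or some $\bar q_l<\infty$.

(b) The SINR ranges over $\boldsymbol\gamma\ge\mathbf 0$, and the feasible powers form a bounded set.

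Setting (a) is the one implicit in [1], whose proof needs irreducible matrices. Setting (b) also admits silent users, as sum rate maximization requires. We call $U$ *increasing* if $\boldsymbol\gamma'>\boldsymbol\gamma$ implies $U(\boldsymbol\gamma')>U(\boldsymbol\gamma)$.

**Theorem 1:** Under Assumption 1, the following statements hold.

1) An SINR $\boldsymbol\gamma$ is achievable if and only if $\rho_r(\boldsymbol\gamma)\le1$ for all $r$. In that case $\rho(\mathbf H\boldsymbol\Gamma)<1$, and its power and temperature are given uniquely by (2).
2) For an achievable $\boldsymbol\gamma$, constraint $r$ of (3) is tight if and only if $\rho_r(\boldsymbol\gamma)=1$. The corresponding matrix in (4) then has the Perron right eigenvector $\mathbf p(\boldsymbol\gamma)$ if $r\le L$, and $\mathbf q(\boldsymbol\gamma)$ if $r>L$.
3) For any $U$, problems (3) and (5) have the same optimal value. Moreover, $\boldsymbol\gamma^\star$ solves (5) if and only if $(\boldsymbol\gamma^\star,\mathbf p(\boldsymbol\gamma^\star),\mathbf q(\boldsymbol\gamma^\star))$ solves (3).
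4) If $U$ is increasing, every optimal $\boldsymbol\gamma^\star$ satisfies
$$\max_{1\le l\le L}\rho_l(\boldsymbol\gamma^\star)=1\quad\text{or}\quad\max_{1\le l\le L}\rho_{L+l}(\boldsymbol\gamma^\star)=1.$$

Parts 3 and 4 are [1, Theorem 1], and part 2 gives [1, Remark 1].

*Remark 1:* The hypotheses that we have made explicit cannot be dropped. Take two users with unit gains, unit noises and no effective constraint. Then $\boldsymbol\gamma=(1,1)^\top$ solves (5) for $U=\min\{\gamma_1,\gamma_2\}$, but achieving it would require both $p_1=p_2+1$ and $p_2=p_1+1$. The same failure occurs if a third, silent user carries the only constraint, $p_3\le1$. Part 4 fails for a utility with an interior maximum, and the proof in [1] also invokes monotonicity at this point.

*Remark 2:* The proof puts all $2L$ constraints in the form $\mathbf c^\top\mathbf q\le1$ and reads off signs in the identity

$$(\mathbf A+\mathbf b\mathbf c^\top)\mathbf z-\mathbf z=(\mathbf A\mathbf z+\mathbf b-\mathbf z)+(\mathbf c^\top\mathbf z-1)\mathbf b,\qquad\mathbf A=\mathbf H\boldsymbol\Gamma.$$

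The first term on the right vanishes at the fixed point of power control, which gives necessity and the equality case. It is nonnegative along the iteration from silence, which gives sufficiency. In contrast with [3], the invertibility of $\mathbf I-\mathbf A$ need not be established first, and the equality case needs no perturbation argument.

## IV. Network Duality and Algorithms

Throughout this section, Assumption 1(a) holds. Define

$$\mathbf a_l=\frac{\mathbf w_l}{\bar p_l},\qquad \mathbf a_{L+l}=\frac{\mathbf H^\top\mathbf e_l}{\bar q_l-b_l},\qquad \mathbf K_r=\mathbf H+\mathbf b\mathbf a_r^\top.$$

Constraint $r$ of (3) is then $\mathbf a_r^\top\mathbf p\le1$. Let $N(\mathbf p)=\max_r\mathbf a_r^\top\mathbf p$, which is positive for $\mathbf p>\mathbf 0$. The matrices $\mathbf K_l$ and $\mathbf K_{L+l}$ are called $\mathbf B_l$ and $\mathbf D_l$ in [1].

### A. Max-min Weighted SINR

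**Lemma 1:** Let $\boldsymbol\beta>\mathbf 0$ and $U(\boldsymbol\gamma)=\min_l\gamma_l/\beta_l$. Then (3) has a unique optimal solution, with

$$\boldsymbol\gamma^\star=\tau^\star\boldsymbol\beta,\qquad 1/\tau^\star=\max_r\rho\big(\operatorname{diag}(\boldsymbol\beta)\mathbf K_r\big).$$

For each maximizing $r$, we have $\mathbf a_r^\top\mathbf p^\star=1$, and $\mathbf p^\star$ and $\mathbf q^\star$ are Perron right eigenvectors of $\operatorname{diag}(\boldsymbol\beta)\mathbf K_r$ and $\mathbf K_r\operatorname{diag}(\boldsymbol\beta)$, respectively.

The first algorithm of [1] computes this solution.

*Algorithm 1 (Max-min power control [1]):* Choose $\mathbf p(0)\ge\mathbf 0$ and repeat:

1) Set $\hat{\mathbf p}=\operatorname{diag}(\boldsymbol\beta)(\mathbf H\mathbf p(k)+\mathbf b)$.
2) Set $\mathbf p(k+1)=\hat{\mathbf p}/N(\hat{\mathbf p})$.

**Theorem 2:** Let $\mathbf p^\star,\mathbf q^\star$ be as in Lemma 1, and let $\theta=\min_l b_l/q_l^\star\in(0,1)$. For every $\mathbf p(0)\ge\mathbf 0$, there is a constant $C$ such that

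$$\max_l|p_l(k)/p_l^\star-1|\le C(1-\theta)^k,\qquad k\ge1.$$

The rate is thus governed by the smallest share of noise in any receiver's interference temperature. The proof tracks the ratio that defines Hilbert's projective metric, as the general theory in [9] does, but estimates it directly.

### B. Network Duality

Let $(\boldsymbol\gamma,\mathbf p,\mathbf q)$ be feasible, with constraint $\iota$ tight. Following [1], we reverse every link and keep the SINRs. With $\mathbf a_\iota$ as the noise, the dual power $\mathbf s$ and dual temperature $\mathbf t$ satisfy

$$\mathbf s=\boldsymbol\Gamma\mathbf t,\qquad\mathbf t=\operatorname{diag}(\mathbf v)(\mathbf F^\top\mathbf s+\mathbf a_\iota).\tag{6}$$

**Lemma 2:** System (6) has a unique solution, to which its fixed-point iteration converges. This solution is positive and satisfies $\mathbf n^\top\mathbf s=1$. Put $\mathbf y=\mathbf s/(\boldsymbol\gamma\circ\mathbf v)$.

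1) The vectors $\mathbf p$ and $\mathbf y$ are Perron right and left eigenvectors of $\boldsymbol\Gamma\mathbf K_\iota$. The vectors $\mathbf q$ and $\boldsymbol\Gamma\mathbf y=\boldsymbol\gamma\circ\mathbf t/\mathbf v$ are Perron right and left eigenvectors of $\mathbf K_\iota\boldsymbol\Gamma$.
2) For every achievable $\boldsymbol\gamma'$, the probability vector $\mathbf g=\mathbf p\circ\mathbf y/(\mathbf p^\top\mathbf y)$ satisfies
$$\mathbf g^\top(\log\boldsymbol\gamma'-\log\boldsymbol\gamma)\le0.\tag{7}$$

Inequality (7) is a form of the Friedland-Karlin inequality [10]. We include a direct proof.

*Remark 3:* For a tight budget, (6) is the dual network of [1] up to scaling. For a tight temperature limit $j$, [1] takes $\mathbf w_j$ as the noise, where we take a multiple of $\mathbf F^\top\mathbf e_j$. A change is necessary. The matrix $\mathbf K_{L+j}\boldsymbol\Gamma$ does not involve $\mathbf w_j$, whereas nonproportional noises give nonproportional vectors $\mathbf t$.

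### C. Utility Maximization Algorithm

Theorem 3 of [1] asserts that Algorithm 2 of that paper reaches the optimum from every starting point. As printed, this is false, as Section V shows. We therefore prove convergence for a modified algorithm. It keeps the two time scales of [1], but differentiates the utility in the logarithmic SINR at the achieved point, and uses one update in place of two alternative ones. Let $u(\mathbf x)=U(e^{\mathbf x})$ be concave.

*Algorithm 2 (Modified utility maximization):* Choose $\boldsymbol\eta(0)>\mathbf 0$ and step sizes $\nu(k)>0$, and repeat:

1) Let $(\boldsymbol\gamma(k),\mathbf p(k),\mathbf q(k))$ be the limit of Algorithm 1 for $\boldsymbol\beta=\boldsymbol\eta(k)$.
2) Solve (6) for any tight constraint, and form $\mathbf g(k)$ as in Lemma 2.
3) Take a supergradient $\mathbf h(k)$ of $u$ at $\log\boldsymbol\gamma(k)$, and set $\boldsymbol\alpha(k)=\mathbf h(k)/\mathbf 1^\top\mathbf h(k)$.
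4) Set $\boldsymbol\eta(k+1)=\boldsymbol\eta(k)\circ e^{\nu(k)(\boldsymbol\alpha(k)-\mathbf g(k))}$.

The authors in [11] use a related tangent update of max-min weights, with the same kind of boundary normal, to find stationary points of a smoothed sum rate problem. Our analysis is the classical one for subgradient methods [12].

**Theorem 3:** Suppose that $U$ is increasing, that $u$ is finite and concave on $\mathbb R^L$, and that (3) has an optimal solution. Let $\boldsymbol\eta(0)>\mathbf 0$ be arbitrary.

1) If $\sum_k\nu(k)=\infty$ and $\sum_k\nu(k)^2<\infty$, then $(\boldsymbol\gamma(k),\mathbf p(k),\mathbf q(k))$ converges to an optimal solution of (3).
2) If the optimal solution is unique, then for each neighborhood of it and each sufficiently small constant step size, the iterates eventually remain in that neighborhood.

## V. Numerical Examples

Take two users with unit gains and noises, $\mathbf w_l=\mathbf e_l$, $\bar{\mathbf p}=(1,2)^\top$ and $\bar{\mathbf q}=(4,4)^\top$.

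We first illustrate the proof of Theorem 1 with the target $\boldsymbol\gamma=\frac23\mathbf 1$. Power control from silence produces the powers $\frac23\mathbf 1$ and then $\frac{10}9\mathbf 1$. The latter breaks the first budget. The matrix of that budget in (4) is

$$\frac23\begin{bmatrix}1&1\\2&0\end{bmatrix},$$

and it multiplies the offending iterate by $4/3$. The iterate therefore certifies that $\rho_1(\boldsymbol\gamma)>1$.

Next, let $U=\log\gamma_1+\log\gamma_2$, which satisfies the concavity assumption of [1]. Since

$$U=\log\frac{p_1}{1+p_1}+\log\frac{p_2}{1+p_2},$$

the unique optimal power is $\mathbf p^\star=(1,2)^\top$.

Run Algorithm 2 *of* [1] from $\boldsymbol\eta(0)=\frac12\mathbf 1$, and suppose that $\boldsymbol\eta(k)=c\mathbf 1$ with $0<c<1$. Its Step 1 gives $\boldsymbol\alpha(k)=\frac12\mathbf 1$. Because $\boldsymbol\alpha(k)^\top\log\boldsymbol\eta(k)<0$, its Step 3 selects $\mathbf g(k)=\boldsymbol\alpha(k)$, and its Step 4 gives $\boldsymbol\eta(k+1)=ce^{-\nu(k)/2}\mathbf 1$. By induction, the two weights are always equal. Its Step 2 therefore returns $\mathbf p(k)=(1,1)^\top\ne\mathbf p^\star$ for every $k$, whatever the positive step sizes. This disproves [1, Theorem 3] as printed.

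At the same starting point, the modified algorithm has $\mathbf y=(4/3,2/3)^\top$ and $\boldsymbol\alpha-\mathbf g=(-1/6,1/6)^\top$. It thus shifts weight to the user with unused budget.

## VI. Conclusion

The spectral radius reformulation follows from applying the row-sum bounds along the power control iteration and at its limit. For positive SINRs, the max-min solution, its geometric computation and the corrected network duality then follow by short calculations. The duality also yields a convergent modification of the utility maximization algorithm under the hypotheses of Theorem 3.

## Appendix

### A. Proof of Theorem 1

We use the continuity of $\rho$, the equality $\rho(\mathbf X\mathbf Y)=\rho(\mathbf Y\mathbf X)$, and the classical row-sum bounds [13, Sec. 8.1]: for any square matrix $\mathbf M\ge\mathbf 0$ and any $\mathbf z>\mathbf 0$,

$$\min_l\frac{(\mathbf M\mathbf z)_l}{z_l}\le\rho(\mathbf M)\le\max_l\frac{(\mathbf M\mathbf z)_l}{z_l}.\tag{8}$$

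These bounds need no Perron-Frobenius theory. If $\mu$ and $\lambda$ denote the minimum and the maximum, then $\mu^k\mathbf z\le\mathbf M^k\mathbf z\le\lambda^k\mathbf z$, and $\rho(\mathbf M)=\lim_k\|\mathbf M^k\|^{1/k}$ gives (8).

*Proof:* Fix $\boldsymbol\gamma$ and put

$$\mathbf A=\mathbf H\boldsymbol\Gamma,\qquad\mathbf c_l=\boldsymbol\Gamma\mathbf w_l/\bar p_l,\qquad\mathbf c_{L+l}=\mathbf e_l/\bar q_l,\qquad\mathbf M_r=\mathbf A+\mathbf b\mathbf c_r^\top.$$

Then $\rho_r(\boldsymbol\gamma)=\rho(\mathbf M_r)$, after exchanging the two factors in (4) when $r\le L$. Since $\mathbf p=\boldsymbol\Gamma\mathbf q$, the SINR $\boldsymbol\gamma$ is achievable exactly when some $\mathbf q>\mathbf 0$ satisfies $\mathbf q=\mathbf A\mathbf q+\mathbf b$ and $\mathbf c_r^\top\mathbf q\le1$ for all $r$. For every $\mathbf z$,

$$\mathbf M_r\mathbf z-\mathbf z=(\mathbf A\mathbf z+\mathbf b-\mathbf z)+(\mathbf c_r^\top\mathbf z-1)\mathbf b.\tag{9}$$

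*Necessity and equality.* Let $\boldsymbol\gamma$ be achievable. At $\mathbf z=\mathbf q$, (9) reads $\mathbf M_r\mathbf q-\mathbf q=(\mathbf c_r^\top\mathbf q-1)\mathbf b$. By (8), $\rho(\mathbf M_r)<1$ if constraint $r$ is slack, and $\rho(\mathbf M_r)=1$ if it is tight. In the tight case $\mathbf M_r\mathbf q=\mathbf q$, and for $r\le L$ multiplication by $\boldsymbol\Gamma$ gives $\boldsymbol\Gamma(\mathbf H+\mathbf b\mathbf w_r^\top/\bar p_r)\mathbf p=\mathbf p$. Also $\mathbf A\mathbf q<\mathbf q$, so $\rho(\mathbf A)<1$ and (2) applies.

*Sufficiency.* Let $\rho(\mathbf M_r)\le1$ for all $r$. Define $\mathbf z(0)=\mathbf b$ and $\mathbf z(k+1)=\mathbf A\mathbf z(k)+\mathbf b$. The vectors $\mathbf z(k)=\sum_{j\le k}\mathbf A^j\mathbf b$ are positive and nondecreasing. If $\mathbf c_r^\top\mathbf z(k)>1$, then (9) gives $\mathbf M_r\mathbf z(k)>\mathbf z(k)$, and (8) gives $\rho(\mathbf M_r)>1$, a contradiction. Hence

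$$\mathbf c_r^\top\mathbf z(k)\le1\quad\text{for all }r\text{ and }k.$$

It follows that the sequence is bounded. In setting (a), some $\mathbf c_r\ne\mathbf 0$ bounds one coordinate. The inequality $z_i(k+1)\ge A_{ij}z_j(k)$ then bounds all coordinates, because the graph of $\mathbf A$ is strongly connected. In setting (b), the powers $\boldsymbol\Gamma\mathbf z(k)$ have temperatures $\mathbf z(k+1)$ and are feasible, so both are bounded.

The sequence therefore has a limit $\mathbf q>\mathbf 0$, which satisfies $\mathbf q=\mathbf A\mathbf q+\mathbf b$ and $\mathbf c_r^\top\mathbf q\le1$ for all $r$. This proves parts 1 and 2.

*Optimality.* By part 1, (3) and (5) maximize $U$ over the same set of SINRs, which proves part 3. If $\rho_r(\boldsymbol\gamma^\star)<1$ for all $r$, then $\boldsymbol\gamma^\star+\epsilon\mathbf 1$ is feasible for small $\epsilon>0$, and an increasing $U$ is larger there. This proves part 4. ∎

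### B. Proof of Lemma 1

*Proof:* We have $\rho_l(\mathbf 0)=0$ and $\rho_{L+l}(\mathbf 0)=b_l/\bar q_l<1$, so $\tau\boldsymbol\beta$ is achievable for small $\tau>0$. Achievability forces $\tau\rho(\mathbf H\operatorname{diag}(\boldsymbol\beta))<1$, and this spectral radius is positive by (8). By continuity, there is a largest achievable multiple $\tau^\star\boldsymbol\beta$, and $\max_r\rho_r(\tau^\star\boldsymbol\beta)=1$. Let $\mathbf p^\star$ and $\mathbf q^\star$ be its power and temperature. Theorem 1 gives $N(\mathbf p^\star)=1$.

Let $\mathbf p$ be feasible with SINR at least $\tau^\star\boldsymbol\beta$. Put $\mathbf d=\mathbf p-\mathbf p^\star$ and $\mathbf C=\tau^\star\operatorname{diag}(\boldsymbol\beta)\mathbf H$. Then $\mathbf d\ge\mathbf C\mathbf d$ and $\rho(\mathbf C)<1$, so $\mathbf d\ge\mathbf C^k\mathbf d\to\mathbf 0$. Thus $\mathbf d\ge\mathbf 0$, and irreducibility gives $\mathbf d=\mathbf 0$ or $\mathbf d>\mathbf 0$. The latter would break a tight constraint. Hence $\mathbf p^\star$ is the unique optimum.

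Finally,

$$\mathbf K_r\mathbf p^\star=\mathbf q^\star-(1-\mathbf a_r^\top\mathbf p^\star)\mathbf b,\qquad\operatorname{diag}(\boldsymbol\beta)\mathbf q^\star=\mathbf p^\star/\tau^\star.$$

By (8), $\rho(\operatorname{diag}(\boldsymbol\beta)\mathbf K_r)\le1/\tau^\star$, with equality exactly for the tight constraints. For those constraints, the two displayed equations give both eigenvectors. ∎

### C. Proof of Theorem 2

*Proof:* For $k\ge1$, let $\mu_k$ and $\lambda_k$ be the smallest and largest entries of $\mathbf p(k)/\mathbf p^\star$. Since $N$ is monotone and homogeneous and $N(\mathbf p(k))=N(\mathbf p^\star)=1$, we have $0<\mu_k\le1\le\lambda_k$. From $\mathbf H\mathbf p^\star=\mathbf q^\star-\mathbf b$ and $\mathbf b\ge\theta\mathbf q^\star$, we obtain

$$\big((1-\theta)\mu_k+\theta\big)\mathbf q^\star\le\mathbf H\mathbf p(k)+\mathbf b\le\big((1-\theta)\lambda_k+\theta\big)\mathbf q^\star.$$

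The vector $\mathbf p(k+1)/\mathbf p^\star$ is a positive multiple of $(\mathbf H\mathbf p(k)+\mathbf b)/\mathbf q^\star$. Therefore

$$\frac{\lambda_{k+1}}{\mu_{k+1}}-1\le\frac{(1-\theta)(\lambda_k-\mu_k)}{(1-\theta)\mu_k+\theta}\le(1-\theta)\Big(\frac{\lambda_k}{\mu_k}-1\Big).$$

The theorem follows because $|p_l(k)/p_l^\star-1|\le\lambda_k-\mu_k\le\lambda_k/\mu_k-1$. ∎

### D. Proof of Lemma 2

*Proof:* Write $\mathbf a=\mathbf a_\iota$, so that $\mathbf a^\top\mathbf p=1$. In terms of $\mathbf y$, system (6) is

$$\mathbf y^\top=\mathbf y^\top\boldsymbol\Gamma\mathbf H+\mathbf a^\top.\tag{10}$$

Since $\rho(\boldsymbol\Gamma\mathbf H)<1$, its iteration converges to the unique solution $\mathbf y^\top=\sum_{k\ge0}\mathbf a^\top(\boldsymbol\Gamma\mathbf H)^k$, which is positive by irreducibility. Moreover,

$$\mathbf n^\top\mathbf s=\mathbf y^\top\boldsymbol\Gamma\mathbf b=\mathbf y^\top(\mathbf I-\boldsymbol\Gamma\mathbf H)\mathbf p=\mathbf a^\top\mathbf p=1.$$

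Hence (10) says that $\mathbf y^\top\boldsymbol\Gamma\mathbf K_\iota=\mathbf y^\top$. Together with $\mathbf K_\iota\mathbf p=\mathbf q$ and $\boldsymbol\Gamma\mathbf q=\mathbf p$, this gives the four eigenvector equations with eigenvalue one. By (8), this eigenvalue is the spectral radius.

For part 2, let $(\boldsymbol\gamma',\mathbf p',\mathbf q')$ be feasible and put $\mathbf d=\log(\mathbf p'/\mathbf p)$. The weights $H_{lj}p_j/q_l$, $j=1,\dots,L$, and $b_l/q_l$ sum to one. Concavity of the logarithm therefore gives

$$\log\frac{q_l'}{q_l}=\log\Big(\sum_j\frac{H_{lj}p_j}{q_l}e^{d_j}+\frac{b_l}{q_l}\Big)\ge\frac{(\mathbf H(\mathbf p\circ\mathbf d))_l}{q_l}.$$

Using (10) and then $d_j\le e^{d_j}-1$, we conclude that

$$\sum_ly_lp_l\log\frac{\gamma_l'}{\gamma_l}\le\mathbf y^\top(\mathbf I-\boldsymbol\Gamma\mathbf H)(\mathbf p\circ\mathbf d)=\mathbf a^\top(\mathbf p\circ\mathbf d)\le\mathbf a^\top(\mathbf p'-\mathbf p)\le0.\qquad∎$$

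### E. Proof of Theorem 3

*Proof:* Since $u$ is continuous and increasing, a supergradient $\mathbf h$ at $\mathbf x$ satisfies $h_l\ge u(\mathbf x+\mathbf e_l)-u(\mathbf x)\ge0$ and $\mathbf 1^\top\mathbf h\ge u(\mathbf x+\mathbf 1)-u(\mathbf x)>0$. Thus $\boldsymbol\alpha(k)$, like $\mathbf g(k)$, is a probability vector. Their difference is orthogonal to $\mathbf 1$ and has squared Euclidean norm at most two.

Let $\mathbf x(k)=\log\boldsymbol\gamma(k)$, and let $\mathbf x^\star$ be any optimal logarithmic SINR. Concavity and (7) give

$$\begin{aligned}\boldsymbol\alpha(k)^\top(\mathbf x^\star-\mathbf x(k))&\ge\delta_k:=\frac{u(\mathbf x^\star)-u(\mathbf x(k))}{\mathbf 1^\top\mathbf h(k)}\ge0,\\ \mathbf g(k)^\top(\mathbf x^\star-\mathbf x(k))&\le0.\end{aligned}\tag{11}$$

Let $\mathbf P$ be the orthogonal projection onto $\mathbf 1^\perp$, and put $D_k=\|\mathbf P(\mathbf x(k)-\mathbf x^\star)\|_2$. By (11), $\mathbf x(k)-\mathbf x^\star$ has a nonnegative entry and a nonpositive entry. Any two of its entries differ by at most $2D_k$, so

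$$\|\mathbf x(k)-\mathbf x^\star\|_\infty\le2D_k.\tag{12}$$

By Lemma 1, $\boldsymbol\gamma(k)$ is a multiple of $\boldsymbol\eta(k)$. Hence $\mathbf P\mathbf x(k+1)=\mathbf P\mathbf x(k)+\nu(k)(\boldsymbol\alpha(k)-\mathbf g(k))$. Expanding the square and using (11) yields

$$D_{k+1}^2\le D_k^2-2\nu(k)\delta_k+2\nu(k)^2.\tag{13}$$

For part 1, (13) shows that $D_k^2+2\sum_{j\ge k}\nu(j)^2$ is nonincreasing. So $D_k$ converges, and $\sum_k\nu(k)\delta_k<\infty$, which forces $\liminf_k\delta_k=0$. By (12), the points $\mathbf x(k)$ are bounded. So are the vectors $\mathbf h(k)$, since a finite concave function has bounded supergradients on bounded sets.

The set of achievable logarithmic SINRs is closed by Theorem 1. A subsequence of $\mathbf x(k)$ therefore converges to an optimal point. Take that point as $\mathbf x^\star$. The limit of $D_k$ is then zero, and (12) gives $\mathbf x(k)\to\mathbf x^\star$. The powers and temperatures converge by the continuity of (2).

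For part 2, fix $\epsilon>0$ and put $R=\max\{D_0,2\epsilon\}$. The achievable logarithmic SINRs $\mathbf x$ with $\|\mathbf x-\mathbf x^\star\|_\infty\le2R$ and $\|\mathbf P(\mathbf x-\mathbf x^\star)\|_2\ge\epsilon$ form a compact set that contains no optimal point. Hence there is $c>0$, independent of the step size, such that $\delta_k\ge c$ whenever $\epsilon\le D_k\le R$.

Take a constant step size $\nu\le\min\{c/2,\epsilon\}$. By (13), $D_{k+1}^2\le D_k^2-\nu c$ when $\epsilon\le D_k\le R$, and $D_{k+1}<2\epsilon$ when $D_k<\epsilon$. Thus $D_k$ never exceeds $R$ and eventually remains at most $2\epsilon$. Since $\epsilon$ was arbitrary, (12) and the continuity of (2) complete the proof. ∎
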